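# A Short Proof of the Existence of Critical Points in Nonlinear Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear activations allow contrastive learning (CL) to have many local optima, even with one layer. The general existence result behind this finding is Theorem 3 of Tian (2023): power iteration with a weight-dependent covariance matrix, started at an approximate top eigenvector, converges to a nearby critical point of the training dynamics. Its original proof takes five lemmas. We prove the whole theorem from three short inequalities about a single power step. The key observation is that, for a positive semidefinite matrix, a power step is never longer than the distance to the top eigenvector. The iterates are then the centers of nested, shrinking balls. The argument needs a weaker hypothesis than the original, on a smaller neighborhood. We also give a short proof of the companion stability theorem.

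## 1 Introduction

In a one-layer network trained by CL, each normalized filter $w$ is driven by a covariance matrix $A(w)$. With linear activation this matrix is constant, and all filters are drawn to the same principal direction. With ReLU it depends on the filter, so many different filters can each be a top eigenvector of their own matrix. Tian (2023) uses this to explain how nonlinear networks learn diverse patterns.

Outside of examples with a closed form, one has to prove that such filters exist. Theorem 3 of Tian (2023) does so near any sufficiently good initial guess. We take it as the main theorem of that paper, since it is the general result behind the first of the two findings announced there. The two-layer results are not treated here.

In this paper, we give a simpler proof. Let $e(w)$ be the distance from $w$ to the top eigenvector of $A(w)$, and let $w^+$ be the next power iterate. Under the hypothesis of the theorem, which involves a number $\gamma<1$, we show

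$$\|w^+-w\|\le e(w),\qquad e(w^+)\le\sqrt\gamma\,e(w).$$

So the ball of radius $e(w)/(1-\sqrt\gamma)$ around $w$ contains the corresponding ball around $w^+$. This one inclusion keeps the trajectory where the hypothesis holds, produces the limit, and gives the rate.

**Related works.** The closest work is Tian (2023), and we know of no other proof of its theorem. We keep two of its ingredients: the measure of progress, which is $e^2/2$ there, and the first-order eigenvector correction, which is built into the hypothesis. Appendix C compares the proofs.

In numerical analysis, $A(w)w=\lambda w$ is called an eigenvector-dependent nonlinear eigenvalue problem. Cai et al. (2018), Upadhyaya et al. (2018) and Bai et al. (2020) analyze the self-consistent field iteration for it. That iteration solves an eigenproblem at every step, whereas the one studied here performs one matrix-vector product.

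Our tools are classical. Eqn. 7 is the usual tangent estimate for the power method (Golub & Van Loan, 2013), and nested balls are a standard device in fixed-point theory (Ortega & Rheinboldt, 1970).

## 2 Problem Setup

**Notation.** Weights lie on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$. Norms are Euclidean for vectors and spectral for matrices. We write $P_w^\perp:=I-ww^\top$.

In the model of Tian (2023), $A(w):=\mathbb C_\alpha[h'(w^\top x)x]$ is the contrastive covariance of the input $x$ gated by the activation $h$. Each filter follows

$$\dot w=P_w^\perp A(w)w. \tag{1}$$

Only the following properties of $A$ matter.

**Assumption 1** (Lipschitz covariance). *Each $A(w)$ is symmetric positive semidefinite (PSD), and $\|A(v)-A(w)\|\le L\|v-w\|$ for $v,w\in\mathbb S$.*

The original proof assumes positive definiteness, and otherwise applies the theorem to a shifted matrix. Both cases are covered (see the remarks in Appendix A.2).

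Let $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$ be the eigenvalues of $A(w)$, and $\lambda_{\rm gap}:=\lambda_1-\lambda_2$. Let $\phi_1(w)$ be a unit top eigenvector nearest to $w$, and put

$$c(w):=w^\top\phi_1(w)\ge0,\qquad e(w):=\|w-\phi_1(w)\|=\sqrt{2(1-c(w))}.$$

A weight with $e(w)=0$ and $\lambda_{\rm gap}(w)>0$ is a *locally maximal eigenvector* (LME). Every LME is a critical point of Eqn. 1.

The hypothesis of the theorem contains one more constant. Let $M$ be symmetric, with top eigenvalue $\lambda_1$, unit top eigenvector $\phi$ and gap $g>0$. For symmetric $E$, define

$$\Delta:=(\lambda_1I-M)^\dagger E\phi,\qquad\text{so that}\qquad \Delta\perp\phi,\quad\|\Delta\|\le\|E\|/g. \tag{2}$$

Both properties hold because the pseudoinverse $(\lambda_1I-M)^\dagger$ has range $\phi^\perp$ and norm $1/g$.

**Definition 1** (High-order eigenvector bound $\kappa$). *A number $\kappa\ge0$ is admissible for $(M,E)$ if $M+E$ has a unit top eigenvector $\psi$ with*

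$$\psi=\phi+\Delta+r,\qquad\|r\|\le\kappa\|E\|^2. \tag{3}$$

*It is admissible on $B\subseteq\mathbb S$ if it is admissible for $(A(w),A(v)-A(w))$ for all $v,w\in B$.*

Eqn. 3 is the inequality that defines $\kappa$ in Tian (2023). We require it only for matrices that occur on $B$. Appendix B shows that $7/g^2$ is always admissible, but the proof of Theorem 1 does not need this.

## 3 One-layer case

### 3.1 From an initial guess to a critical point

Power iteration starts at $w(0)\in\mathbb S$ and sets

$$w(t+1):=w(t)^+,\qquad w^+:=\frac{A(w)w}{\|A(w)w\|}. \tag{PI}$$

**Definition 2** (Irregularity). *At a weight with $c>0$ and $\lambda_{\rm gap}>0$, let $\mu:=\frac{1+c}{2c^2}\left(\frac{\lambda_2}{\lambda_1}\right)^2$ and*

$$\omega:=\mu+\frac{2L}{\lambda_{\rm gap}}\sqrt{\mu(1+\mu c)}+2\kappa L^2(1+\mu c),\qquad \bar\omega:=\mu+\frac{2L}{\lambda_{\rm gap}}\sqrt\mu+2\kappa L^2. \tag{4}$$

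Here $\omega$ is Tian's irregularity, and clearly $\bar\omega\le\omega$. A bound on either quantity over a set presupposes that it is defined there.

For $0\le\gamma<1$, put $c_0:=c(w(0))$, $c_\gamma:=2\sqrt\gamma/(1+\gamma)$, and

$$B_\gamma:=\Big\{v\in\mathbb S: v^\top w(0)\ge\frac{c_0-c_\gamma}{1-c_\gamma}\Big\},\qquad D(w):=\Big\{v\in\mathbb S:\|v-w\|\le\frac{e(w)}{1-\sqrt\gamma}\Big\}.$$

Write $D_0:=D(w(0))$. Since $1-c_\gamma=(1-\sqrt\gamma)^2/(1+\gamma)$, the set $B_\gamma$ is the ball with the same center as $D_0$ and $\sqrt{1+\gamma}$ times its radius. In particular, $D_0\subseteq B_\gamma$.

**Theorem 1** (Existence of critical points). *Let $c_0\ne0$ and $0\le\gamma<1$.*

*(a) (Tian, 2023, Theorem 3.) If $\kappa$ is admissible on $B_\gamma$ and $\sup_{B_\gamma}\omega\le\gamma$, then PI converges to a critical point $w_*\in B_\gamma$ of Eqn. 1.*

*(b) It suffices that $\kappa$ is admissible on $D_0$ and $\sup_{D_0}\bar\omega\le\gamma$. The limit is then an LME in $D_0$, and*

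$$\|w(t)-w_*\|\le\gamma^{t/2}\,\frac{\sqrt{2(1-c_0)}}{1-\sqrt\gamma}\qquad\text{for all }t\ge0. \tag{5}$$

The theorem follows from one lemma.

**Lemma 1** (One power step). *Let $c(w)>0$ and $\lambda_{\rm gap}(w)>0$.*

*(i) The iterate $w^+$ is well defined and $\|w^+-w\|\le e(w)$.*

*(ii) If $\kappa$ is admissible for $(A(w),A(w^+)-A(w))$, then $e(w^+)^2\le\bar\omega(w)\,e(w)^2$.*

Appendices A.1 and A.2 contain the complete proof. Intuitively, the step approaches the old eigenvector, while the eigenvector itself drifts in proportion to the step length. By (i), the same quantity $e(w)$ controls both effects.

### 3.2 From critical points to local optima

To be learned, an LME must also attract the dynamics. Tian's criterion uses the *local roughness* at $w_*$, a number $\rho$ such that

$$\|(A(w)-A(w_*))w_*\|\le\rho\|w-w_*\|+O(\|w-w_*\|^2).$$

The value $\rho=L$ always satisfies this inequality.

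**Theorem 2** (Stability; cf. Tian, 2023, Theorem 1). *An LME $w_*$ with $\lambda_{\rm gap}(w_*)>\rho$ is a locally exponentially stable point of Eqn. 1.*

If $\kappa$ accounts for perturbations in every direction, the hypothesis of Theorem 1 already implies this criterion.

**Corollary 1** (The limit is stable). *In Theorem 1, suppose that $\kappa$ is also admissible for $(A(w_*),E)$ for all sufficiently small symmetric $E$. Then $L\le\sqrt\gamma\,\lambda_{\rm gap}(w_*)$, and $w_*$ is locally exponentially stable.*

Both statements are proved in Appendix A.3.

## A Proofs

### A.1 One power step (Sec. 3.1)

*Proof of Lemma 1.* Evaluate $A,\lambda_i,c,e,\mu,\bar\omega$ and $\phi:=\phi_1$ at $w$.

(i) We have $\|Aw\|\ge\phi^\top Aw=\lambda_1c>0$. Since $A$ is PSD, $A^2\preceq\lambda_1A$, and so

$$w^\top w^+=\frac{w^\top Aw}{\|Aw\|}\ \ge\ \frac{\|Aw\|}{\lambda_1}\ \ge\ c=w^\top\phi. \tag{6}$$

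For unit vectors, this says $\|w^+-w\|\le\|\phi-w\|=e$.

(ii) The vector $y:=Aw/(\lambda_1c)$ has norm at least $1$, so $w^+$ is its projection onto the closed unit ball. This projection fixes $\phi$ and does not increase distances. As $w-c\phi$ is orthogonal to $\phi$ and has norm $\sqrt{1-c^2}$,

$$\|w^+-\phi\|\le\|y-\phi\|=\frac{\|A(w-c\phi)\|}{\lambda_1c}\le\frac{\lambda_2\sqrt{1-c^2}}{\lambda_1c}=\sqrt\mu\,e. \tag{7}$$

By (i), $E:=A(w^+)-A(w)$ has norm at most $Le$. By Eqns. 2 and 3, $A(w^+)$ has a unit top eigenvector $\psi=\phi+\Delta+r$ with $\Delta\perp\phi$, $\|\Delta\|\le Le/\lambda_{\rm gap}$ and $\|r\|\le\kappa L^2e^2$. Therefore

$$\begin{aligned}
e(w^+)^2\le2-2\psi^\top w^+&=\|w^+-\phi\|^2-2\Delta^\top(w^+-\phi)-2r^\top w^+\\
&\le\Big(\mu+\frac{2L}{\lambda_{\rm gap}}\sqrt\mu+2\kappa L^2\Big)e^2=\bar\omega\,e^2.\qquad\square
\end{aligned}\tag{8}$$

### A.2 Existence of critical points (Sec. 3.1)

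*Proof of Theorem 1.* Part (b) implies (a), because $D_0\subseteq B_\gamma$ and $\bar\omega\le\omega$.

For (b), suppose $D(w)\subseteq D_0$, as is the case for $w=w(0)$. Lemma 1(i) puts $w^+$ in $D(w)\subseteq D_0$, so Lemma 1(ii) applies and gives $e(w^+)\le\sqrt\gamma\,e(w)$. Hence

$$\|w^+-w\|+\frac{e(w^+)}{1-\sqrt\gamma}\le\frac{e(w)}{1-\sqrt\gamma},\qquad\text{and so}\qquad D(w^+)\subseteq D(w). \tag{9}$$

The compact balls $D(w(t))$ are thus nested, and their radii are at most the right side of Eqn. 5. Their common point $w_*\in D_0$ satisfies Eqn. 5.

Since $e(w(t))\to0$, the top eigenvectors $\phi_1(w(t))$ also tend to $w_*$. Continuity of $A$ and of $\lambda_1=\|A\|$ gives $A(w_*)w_*=\lambda_1(w_*)w_*$. The gap is positive on $D_0$, so $w_*$ is an LME. $\square$

**Remarks.** *Indefinite matrices.* When $A$ is not positive definite, Tian (2023) applies the theorem to $\hat A(w):=A(w)+(\epsilon-\lambda_{\min}(w))I$ with $\epsilon>0$, taking the iteration and the constants from $\hat A$. Theorem 1 applies to $\hat A$ as it stands. The shift does not change Eqn. 1, because $P_w^\perp w=0$.

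Some such convention is necessary. For $A\equiv\mathrm{diag}(1,0,-2)$ and $w(0)=(4,0,3)/5$, we have $\omega=0$ on $B_0$. Yet the unshifted iterates are proportional to $(4,0,3(-2)^t)$ and do not converge.

*Signs.* Tian orients $\phi_1$ so that $c_0>0$. If this orientation is continued over the connected cap $B_\gamma$, then $c$ stays positive, since it cannot vanish where $\omega$ is defined. This agrees with our choice of the nearest eigenvector.

### A.3 Local stability (Sec. 3.2)

*Proof of Theorem 2.* We use Tian's splitting of $A(w)$ into $A_*:=A(w_*)$ and $E:=A(w)-A_*$, applied to a Lyapunov function. Let $\lambda_*$ and $g$ be the top eigenvalue and gap of $A_*$. Put $z:=w-w_*$ and $u:=P_w^\perp z=z-\frac12\|z\|^2w$. Since $u\perp w$ and $A_*w_*=\lambda_*w_*$,

$$\frac12\frac{d}{dt}\|z\|^2=u^\top(A(w)-\lambda_*I)w=u^\top\big[(A_*-\lambda_*I)z+Ew_*+Ez\big].$$

As $w_*^\top z=-\frac12\|z\|^2$, we have $z^\top(A_*-\lambda_*I)z\le-g(\|z\|^2-\frac14\|z\|^4)$. Also $\|Ew_*\|\le\rho\|z\|+O(\|z\|^2)$ and $\|Ez\|\le L\|z\|^2$. The right side is therefore at most $-(g-\rho)\|z\|^2+O(\|z\|^3)$, which gives exponential decay near $w_*$. $\square$

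*Proof of Corollary 1.* Let $\phi,\phi_2$ be unit eigenvectors for the two largest eigenvalues of $A_*$. Take $E=\epsilon(\phi\phi_2^\top+\phi_2\phi^\top)$ with small $\epsilon>0$. Then $\|E\|=\epsilon$ and $\Delta=(\epsilon/g)\phi_2$, so Eqn. 3 gives

$$\sqrt{1+\epsilon^2/g^2}=\|\psi-r\|\le1+\kappa\epsilon^2.$$

Letting $\epsilon\to0$ shows $2\kappa\ge g^{-2}$. Hence $L^2/g^2\le2\kappa L^2\le\gamma<1$, and Theorem 2 applies with $\rho=L$. $\square$

## B Other lemmas

The following lemma supplies an explicit value of $\kappa$ and is not used above. The argument is standard; see, e.g., Johnstone & Yang (2018, Lemma 13).

**Lemma 2** (An explicit $\kappa$). *If the symmetric matrix $M$ has gap $g>0$, then $7/g^2$ is admissible for $(M,E)$ for every symmetric $E$.*

*Proof.* Put $G:=(\lambda_1I-M)^\dagger$ and $\eta:=\|E\|/g$. Let $\psi$ be a unit top eigenvector of $M+E$ with $\phi^\top\psi\ge0$. By the Rayleigh principle, its eigenvalue is $\lambda_1+\delta$ with $|\delta|\le\|E\|$. So $H:=G(E-\delta I)$ has norm at most $2\eta$.

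Applying $G$ to $(\lambda_1I-M)\psi=(E-\delta I)\psi$ gives $P_\phi^\perp\psi=H\psi$. Hence $\|\psi-\phi\|^2\le2\|P_\phi^\perp\psi\|^2\le8\eta^2$. Since $G\phi=0$, we have $\Delta=H\phi$, and

$$r=\psi-\phi-\Delta=H(\psi-\phi)-\tfrac12\|\psi-\phi\|^2\phi.$$

The two terms are orthogonal, so $\|r\|^2\le32\eta^4+16\eta^4\le49\eta^4$. $\square$

## C Context and comparison of the proofs

The original argument consists of the five lemmas in the last appendix of Tian (2023). One introduces $\kappa$ and refers to a textbook for its existence. The other four are replaced as follows.

- **Step length.** The original expands in an eigenbasis and reuses its progress estimate to get $\|w^+-w\|\le\sqrt{1+\mu c}\,e$. Eqn. 6 gives $\|w^+-w\|\le e$ in one line, without reference to $\lambda_2$. This is sharp, since $w^+=\phi$ when $A$ has rank one. It removes the factors $1+\mu c$ from $\omega$ and the factor $\sqrt{1+\gamma}$ from the radius.
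- **Progress toward the old eigenvector.** An eigenbasis expansion with Parseval's identity and Bernoulli's inequality is replaced by the projection in Eqn. 7.
- **Drift of the eigenvector.** A separate lemma comparing two correlations is replaced by expanding one square in Eqn. 8. Its three terms give the three terms of $\bar\omega$.
- **Convergence.** A simultaneous induction on three statements, with partial geometric sums and a Cauchy test, is replaced by the inclusion in Eqn. 9.
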